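# Deciding regular games: one query algorithm that is optimal up to a polynomial on every arena

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muller, McNaughton, Rabin, Streett and Emerson–Lei games with $n$ positions can all be decided in time $2^n n^{O(1)}$ by an algorithm that only asks who wins a given set of positions. We determine, up to a polynomial, the time that such query algorithms need on each individual arena. Let $q$ be the number of queries needed by the best algorithm that is built for one arena alone, has unlimited time, and is correct for all winning conditions. We give a single deterministic algorithm that, on every arena, asks at most $nq^2$ queries and runs in time $q^7n^{O(1)}$. It is also within a polynomial of every randomised or quantum query algorithm.

We then compare $q$ with the number $\lambda$ of strongly connected sets of positions. Always $q\le\lambda$. For strongly connected arenas we prove that $q\ge\sqrt{\lambda/n}$ if moves are visible to the winning condition, and that $q\ge(\lambda/n)^{\Omega(1/\log n)}$ if the arena is bipartite. Under the non-uniform Exponential Time Hypothesis, these two lower bounds extend, up to a polynomial, to algorithms that read the winning condition as a formula.

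**Key words.** Regular games, Muller games, Emerson–Lei games, universal optimality, query complexity.

## 1. Introduction

Regular games model the interaction of a reactive system with its environment. Two players move a token through a finite graph forever, and the positions visited infinitely often determine the winner. Liang, Khoussainov and Xiao [16] asked for uniform algorithms and general principles that cover all these games. They showed that dynamic programming over sets of positions decides all of them in time $2^n n^{O(1)}$. Their dynamic programme needs very little from the winning condition: it only tests who wins a given set.

The bound $2^n$ is the same for a cycle and for a complete graph. This paper asks how much work a *given* arena requires, and whether one algorithm can adapt to all arenas. We first fix the definitions and then compare our results with earlier work.

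### 1.1. Arenas, regular games, traps, and queries

**Definition 1.1.** An **arena** $\mathcal A=(V_0,V_1,E)$ is a finite directed graph on a set $V=V_0\sqcup V_1$ of **positions**, each of which has a successor. We put $n=|V|$.

- The arena is **bipartite** if every edge joins positions of different players.
- It has **visible moves** if, whenever a position has two or more successors, each of these has only one predecessor.

The arenas of [16] are bipartite; we assume this only where we say so. Subdividing all edges makes moves visible. Arenas with visible moves therefore include transition-based games, in which the winner depends on the edges used infinitely often.

Player $\sigma\in\{0,1\}$ moves the token at the positions of $V_\sigma$, and his opponent is Player $\bar\sigma$. For a play $\rho$, the set of positions visited infinitely often is $\mathsf{Inf}(\rho)$.

**Definition 1.2.** A **winning condition** is a partition $(\mathcal F_0,\mathcal F_1)$ of $2^V$. Player $\sigma$ wins $\rho$ if $\mathsf{Inf}(\rho)\in\mathcal F_\sigma$. An arena with a winning condition is a **regular game** $\mathcal G$.

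The coloured Muller, McNaughton, Muller, Rabin, Streett and KL games of [16] are ways of writing down such a partition. So are **Emerson–Lei games**, where $\mathcal F_0$ is given by a Boolean formula $\Phi$ over the atoms "$v\in\mathsf{Inf}(\rho)$". In each case membership in $\mathcal F_0$ can be tested in polynomial time.

Regular games are determined [18, 22], so $V$ splits into the winning regions $Win_0$ and $Win_1$. To **decide** a game is to compute these regions.

**Definition 1.3.** A **subarena** is a nonempty set $U\subseteq V$ in which every position has a successor. A **loop** is a strongly connected subarena, and $\lambda(\mathcal A)$ is the number of loops. A subarena $S\subseteq U$ is a **$\sigma$-trap of $U$** if no edge leads from $S\cap V_\sigma$ to $U\setminus S$. We write $\mathsf T_\sigma(U)$ for the set of loops that are $\sigma$-traps of $U$, and call them **trap loops**.

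The set $\mathsf{Inf}(\rho)$ is always a loop. A player **fully wins** $U$ if he wins the game restricted to $U$ from every position. He **wins somewhere** in $U$ if he wins it from at least one position.

The attractor $Attr_\sigma(X,U)$ consists of the positions from which Player $\sigma$ can force a visit to $X$ in the game on $U$. Its complement in $U$ is empty or a $\sigma$-trap of $U$.

**Definition 1.4.** A **query** asks whether a set $X\subseteq V$ belongs to $\mathcal F_0$, and counts as one step.

- The **query complexity** $q(\mathcal A)$ is the least depth of a decision tree that decides all regular games on $\mathcal A$ by queries.
- A set is **sensitive** for a winning condition if transferring it to the other player changes the winning regions. The **sensitivity** $s(\mathcal A)$ is the largest number of sensitive sets of a winning condition on $\mathcal A$.

A correct decision tree must query every sensitive set, and it need not query sets that are not loops. Hence
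$$1\le s(\mathcal A)\le q(\mathcal A)\le\lambda(\mathcal A).$$
Bounded-error randomised algorithms need $\Omega(s(\mathcal A))$ queries [19], and bounded-error quantum algorithms need $\Omega(\sqrt{s(\mathcal A)})$ queries [1].

### 1.2. Our contributions in relation to known results

**1: An algorithm for all arenas.** The dynamic programme of [16] runs through all sets of positions. Di Stasio and Vardi [8] recently used memoisation in a similar spirit for Rabin games. Hausmann, Jurdziński and Piterman [12] bound the time in terms of the number $c$ of colours. Horn's algorithm [13], whose proof was repaired in [15], is polynomial when all of $\mathcal F_0$ is listed. The table compares these bounds with ours.

| Known running times | Our running time |
|---|---|
| $2^n n^{O(1)}$, by queries [16] | $s(\mathcal A)^7n^{O(1)}$, with at most $n\,s(\mathcal A)^2$ queries (Theorem 3.6) |
| $c!\,n^{O(\log c)}$ [12] | |
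| polynomial in $n$ and the length of a list of $\mathcal F_0$ [13, 15] | |

Our algorithm is not told $s(\mathcal A)$. Since $s(\mathcal A)$ bounds every query algorithm from below, designing an algorithm for one arena can save at most a polynomial. This holds even if that algorithm has free computation and asks quantum queries.

Competing with the best algorithm for each graph is known as universal optimality [11]. That term usually means a constant-factor loss, whereas our loss is polynomial. We know of no earlier guarantee of this kind for regular games.

The quadratic number of queries follows the classical certificate argument for decision trees [2, 19]. That argument gives no useful time bound here, because the function being evaluated has $2^n$ variables. Our contribution is to find the certificates in time polynomial in $n$ and $s(\mathcal A)$.

**2: Which arenas are hard.** Known lower bounds [3, 5, 9, 14] construct an arena to suit the reduction. Ours hold for arenas given in advance, in the spirit of Marx's theorem for constraint satisfaction [17].

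| Arenas | Lower bound on $s(\mathcal A)$ | Upper bound on time |
|---|---|---|
| strongly connected, visible moves | $\sqrt{\lambda/n}$ (Theorem 4.1) | $\lambda\,n^{O(1)}$ |
| strongly connected, bipartite | $(\lambda/n)^{1/(4\log_2(n+1))}$ (Theorem 4.2) | $\lambda\,n^{O(1)}$ |

The upper bound is the dynamic programme of [16] restricted to loops (Proposition 2.5). So for these arenas the number of loops governs the difficulty, even though it does not depend on who owns the positions.

**3: Conditions given by formulas.** An algorithm that reads a formula might do better than one that only asks queries. Theorem 4.3 limits this gain under the non-uniform Exponential Time Hypothesis. For Emerson–Lei games on any class of strongly connected arenas, it gives the following.

- With visible moves, polynomial time is possible exactly when there are polynomially many loops.
- For bipartite arenas, quasi-polynomial time is possible exactly when there are quasi-polynomially many loops.
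- For bipartite arenas, subexponential time is possible exactly when there are $2^{o(n)}$ loops.

Our optimality statements concern algorithms that handle arbitrary winning conditions. An algorithm for one special kind of condition can be much faster. Section 4.4 shows that, unless $\mathrm P=\mathrm{NP}$, our guarantee cannot hold against competitors that know which positions the condition ignores.

## 2. Trap loops and characterization of winning regions

We use the following standard facts.

- **(F1)** A $\sigma$-trap of a $\sigma$-trap of $U$ is a $\sigma$-trap of $U$.
- **(F2)** No proper subset of a loop is both a $0$-trap and a $1$-trap of it.
- **(F3)** A position that Player $\sigma$ wins in a $\bar\sigma$-trap of $U$ is also won by him in $U$. His winning region in $U$, if nonempty, is a $\bar\sigma$-trap that he fully wins.

A player **rotates** through a set of edges if, at each of his positions, he takes the outgoing edges of that set in cyclic order.

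- **(F4)** If Player $\sigma$ rotates through all edges in the game on $U$, then $\mathsf{Inf}(\rho)\in\mathsf T_\sigma(U)$.

The first lemma is a version for loops of the alternating-trap characterization of Grinshpun, Phalitnonkiat, Rubin and Tarfulea [10]. The strategy in its proof goes back to McNaughton [18].

**Lemma 2.1.** *Player $\sigma$ wins somewhere in a subarena $U$ if and only if he fully wins some $S\in\mathsf T_{\bar\sigma}(U)\cap\mathcal F_\sigma$.*

*Proof.* The "if" direction is (F3). Conversely, by (F3) there is an inclusion-minimal $\bar\sigma$-trap $S$ of $U$ that Player $\sigma$ fully wins. A bottom strongly connected component of $S$ is again such a trap, so $S$ is a loop.

For $v\in S$ put $S_v=S\setminus Attr_{\bar\sigma}(\{v\},S)$. By minimality, (F1) and (F3), Player $\bar\sigma$ fully wins each nonempty $S_v$. Let him aim at the positions $v\in S$ in cyclic order. While the token is in $S_v$ he follows a winning strategy there. Once it is outside $S_v$, he attracts it to $v$ and takes the next target.

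Either the play eventually stays in some $S_v$ and he wins, or its infinity set is $S$. Since Player $\sigma$ fully wins $S$, we must have $S\in\mathcal F_\sigma$. ∎

Applying the lemma to the opponent and using (F3) gives the following.

**Corollary 2.2.** *Player $\sigma$ fully wins $U$ if and only if he wins somewhere in every $S\in\mathsf T_\sigma(U)$. If $U\in\mathcal F_\sigma$, it is enough to consider $S\ne U$.*

Trap loops can be listed in the same way as end components of Markov decision processes [7].

**Lemma 2.3.** *For $Z\subseteq U$, the maximal members of $\mathsf T_\sigma(U)$ contained in $Z$ are disjoint and can be found in time $n^{O(1)}$. All of $\mathsf T_\sigma(U)$ can be listed in time $|\mathsf T_\sigma(U)|\,n^{O(1)}$.*

*Proof.* Compute the strongly connected components of $Z$. Delete every position with no successor in its own component. Also delete every position of Player $\sigma$ with a successor in $U$ outside its component. Repeat until nothing changes. No position of a member of $\mathsf T_\sigma(U)$ contained in $Z$ is ever deleted, and every remaining component is a member. This proves the first claim.

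For the second claim, apply this procedure to $U$, and then to $S\setminus\{v\}$ for each newly found $S$ and each $v\in S$. Suppose a member $S'$ is missed. Take a smallest found $S\supsetneq S'$ and some $v\in S\setminus S'$. The call on $S\setminus\{v\}$ finds a smaller member containing $S'$, a contradiction. ∎

To **settle** a subarena $U$ means either to report correctly that Player 0 fully wins $U$, or to return some $S\in\mathsf T_0(U)$ that Player 1 fully wins. Write $s(U)$ for the sensitivity of the arena induced by $U$.

**Lemma 2.4.** *A regular game on $\mathcal A$ can be decided by settling at most $n$ subarenas $U$, each with $s(U)\le s(\mathcal A)$, and polynomial additional work.*

*Proof.* Start with $U=V$. Whenever settling $U$ returns a set $S$, replace $U$ by $U\setminus Attr_1(S,U)$. Stop when $U$ is empty or Player 0 fully wins it.

By induction, $U$ is a $1$-trap of $V$ and $V\setminus U$ is a $0$-trap contained in $Win_1$, whenever these sets are nonempty. So the final $U$ equals $Win_0$.

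Extend any winning condition on such a $U$ by giving Player 1 all sets not contained in $U$. He then wins on $V\setminus U$ by staying there. By (F3), the winners inside $U$ are unchanged. Sensitive sets therefore remain sensitive, and $s(U)\le s(\mathcal A)$. ∎

The next proposition is the trichotomy recursion of [16], restricted to loops. Recursion over loops also underlies the alternating cycle decomposition [4].

**Proposition 2.5.** *Regular games on any arena $\mathcal A$ can be decided by queries in time $\lambda(\mathcal A)\,n^{O(1)}$.*

*Proof.* For a loop $Y$, let $w_\sigma(Y)$ say that Player $\sigma$ wins somewhere in $Y$. Let $w'_\sigma(Y)$ say that $w_\sigma(S)$ holds for some $S\in\mathsf T_{\bar\sigma}(Y)\setminus\{Y\}$. Lemma 2.1 gives
$$w_\sigma(Y)\iff w'_\sigma(Y)\ \vee\ \bigl(Y\in\mathcal F_\sigma\ \wedge\ \neg w'_{\bar\sigma}(Y)\bigr).$$
By (F3), computing $w'_\sigma(Y)$ requires only the maximal trap loops inside the sets $Y\setminus\{v\}$. There are at most $n^2$ of them.

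Evaluate the recursion with memoisation, and store a fully won trap loop with each true value. To settle $U$, evaluate $w_1$ on the maximal members of $\mathsf T_0(U)$. Now apply Lemma 2.4. ∎

## 3. An algorithm that adapts to the arena

Fix a subarena $U$ and put $s=s(U)$. Our aim is to settle $U$ in time polynomial in $n$ and $s$.

Call $Y$ **accessible** if there is a sequence $U=Y_0,Y_1,\dots,Y_k=Y$ with $k\ge0$ such that each $Y_{i+1}$ belongs to $\mathsf T_{\sigma_i}(Y_i)$ for some player $\sigma_i$.

### 3.1. Accessible sets have few trap loops

We first show that the trap loops of a player form a winning condition in which every member is needed.

**Lemma 3.1.** *Let $Y$ be a subarena, and let Player $\sigma$ win exactly the sets in $\mathsf T_\sigma(Y)$. Then he fully wins $Y$. If one set $S\in\mathsf T_\sigma(Y)$ is transferred to Player $\bar\sigma$, then Player $\bar\sigma$ wins from all positions of $S$. If $Y$ is a loop, Player $\bar\sigma$ then fully wins $Y$.*

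*Proof.* The first claim is (F4). After the transfer, let Player $\bar\sigma$ rotate through all edges of $Y$ while the token is outside $S$. Once it is in $S$, he rotates through the edges inside $S$. Put $Z=\mathsf{Inf}(\rho)$.

If the play visits $S$, it stays there and $Z$ is a $\bar\sigma$-trap of $S$. By (F2), either $Z=S$ or $Z\notin\mathsf T_\sigma(Y)$. Player $\bar\sigma$ wins in both cases.

If the play avoids $S$, then $Z$ is a proper $\bar\sigma$-trap of $Y$. When $Y$ is a loop, (F2) gives $Z\notin\mathsf T_\sigma(Y)$, and he wins again. ∎

The next lemma carries this sensitivity through any number of alternating traps without loss.

**Lemma 3.2 (Lifting Lemma).** *If $Y$ is accessible, then $|\mathsf T_\sigma(Y)|\le s$ for both players $\sigma$.*

*Proof.* Let $Y_0,\dots,Y_k$ and $\sigma_0,\dots,\sigma_{k-1}$ witness accessibility. For $k=0$ apply Lemma 3.1. So assume $k\ge1$, in which case $Y$ is a loop.

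On subsets of $Y$ use the condition of Lemma 3.1. For any other $X\subseteq U$ there is a unique $i$ with $X\subseteq Y_i$ and $X\not\subseteq Y_{i+1}$. Give $X$ to Player $\sigma_i$ if
$$X\cap Y_{i+1}\neq\emptyset\quad\text{or}\quad X\in\mathsf T_{\sigma_i}(Y_i),$$
and give it to his opponent otherwise.

We prove the following claim for every condition on the subsets of $Y$. *If Player $\tau$ fully wins $Y_{i+1}$, then he wins from all positions of $Y_{i+1}$ in the game on $Y_i$. If $Y_i$ is a loop, he fully wins $Y_i$.*

Outside $Y_{i+1}$, Player $\tau$ rotates through all edges of $Y_i$. Inside $Y_{i+1}$ he follows a winning strategy, restarted at each entry. He wins every play that eventually stays in $Y_{i+1}$. Consider any other play, with infinity set $Z$.

- Suppose $\tau=\sigma_i$. Either $Z$ meets $Y_{i+1}$, or rotation makes $Z$ a $\sigma_i$-trap of $Y_i$. In both cases $Z$ belongs to Player $\tau$.
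- Suppose $\tau\ne\sigma_i$. The token cannot leave $Y_{i+1}$, so this play never visits it. Thus $Z$ is a $\tau$-trap of $Y_i$ disjoint from $Y_{i+1}$. If $Y_i$ is a loop, then by (F2) $Z$ is not a $\sigma_i$-trap, so it belongs to Player $\tau$.

This proves the claim. Since $Y_1,\dots,Y_k$ are loops, a player who fully wins $Y$ wins from all of $Y_1$ in the game on $U$. By Lemma 3.1, transferring any one member of $\mathsf T_\sigma(Y)$ changes this player. So all these members are sensitive for the same condition. ∎

By Lemmas 2.3 and 3.2, the trap loops of an accessible set can be listed in time $s\,n^{O(1)}$. Repeating this recursively bounds the number of accessible sets only by $(2s)^{O(n)}$. We therefore work with short lists of them.

### 3.2. Short certificates

Let $\mathcal L$ be a list of accessible loops, and consider the condition $\mathcal F_\sigma=\mathcal L$. Let $\mathsf{Core}_\sigma(\mathcal L)$ consist of the members of $\mathcal L$ that Player $\sigma$ fully wins under this condition.

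Call a subarena $S$ **answered** if $\mathsf T_{\bar\sigma}(S)$ meets $\mathsf{Core}_\sigma(\mathcal L)$. By Lemma 2.1, this says that Player $\sigma$ wins somewhere in $S$.

**Lemma 3.3.** *A member $Y$ of $\mathcal L$ lies in $\mathsf{Core}_\sigma(\mathcal L)$ if and only if every $S\in\mathsf T_\sigma(Y)\setminus\{Y\}$ is answered. In time $(|\mathcal L|+1)s^2n^{O(1)}$ and without queries, one can:*

1. *compute $\mathsf{Core}_\sigma(\mathcal L)$;*
2. *find an unanswered $S\in\mathsf T_\sigma(Y)\setminus\{Y\}$ for every other $Y\in\mathcal L$;*
3. *test whether Player $\sigma$ wins somewhere in $U$, and whether he fully wins $U$, when $\mathcal F_\sigma=\mathcal L$.*

*Proof.* The characterization is Corollary 2.2. It refers only to members of $\mathcal L$ smaller than $Y$, so we process $\mathcal L$ by increasing size. For each $Y$ we list $\mathsf T_\sigma(Y)$, and then $\mathsf T_{\bar\sigma}(S)$ for each $S$ found. By Lemma 3.2 this involves $O(s^2)$ sets.

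Finally, Player $\sigma$ wins somewhere in $U$ exactly when $U$ is answered. He fully wins $U$ exactly when every member of $\mathsf T_\sigma(U)$ is answered. ∎

We use two kinds of certificates, both families of subsets of $U$.

- A family $\mathcal H$ is **sufficient** if Player 0 fully wins $U$ when $\mathcal F_0=\mathcal H$.
- A family $\mathcal K$ is **spoiling** if Player 1 wins somewhere in $U$ when $\mathcal F_1=\mathcal K$.

Both properties are preserved when sets are added. A family is sufficient exactly when its complement in $2^U$ is not spoiling.

**Lemma 3.4.** *Every sufficient family meets every spoiling family. Inclusion-minimal families of either kind have at most $s$ members.*

*Proof.* A spoiling family cannot lie in the complement of a sufficient one. Removing any member of a minimal family changes the winning regions, so all its members are sensitive for one condition. ∎

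Suppose the sets known to belong to Player 1 do not yet form a spoiling family. Giving all other sets to Player 0 is then sufficient, but there may be exponentially many of them. The next lemma produces a short replacement.

**Lemma 3.5 (Completion Lemma).** *Let $\mathcal K$ be a list of accessible loops that is not spoiling. In time $(|\mathcal K|+1)s^4n^{O(1)}$ and without queries, one can compute a minimal sufficient family of accessible loops that is disjoint from $\mathcal K$.*

*Proof.* Put $\mathcal K^*=\mathsf{Core}_1(\mathcal K)$. As $\mathcal K$ is not spoiling, $\mathsf T_0(U)\cap\mathcal K^*=\emptyset$. For each $S\in\mathcal K\setminus\mathcal K^*$, Lemma 3.3 supplies a set
$$R_S\in\mathsf T_1(S)\setminus\{S\}\qquad\text{with}\qquad \mathsf T_0(R_S)\cap\mathcal K^*=\emptyset .$$
Let $\mathcal Y$ consist of $U$ and all the sets $R_S$, and define
$$\mathcal H=\Bigl(\bigcup_{Y\in\mathcal Y}\mathsf T_0(Y)\Bigr)\setminus\mathcal K .$$
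All these sets are accessible. Lemma 3.2 gives $|\mathcal H|\le(|\mathcal K|+1)s$.

We show by induction on $|Y|$ that Player 0 fully wins every $Y\in\mathcal Y$ when $\mathcal F_0=\mathcal H$. Suppose he does not fully win $Y$. By Lemma 2.1, Player 1 fully wins some $S\in\mathsf T_0(Y)\setminus\mathcal H$. Then $S\in\mathcal K\setminus\mathcal K^*$, so $R_S$ is defined and is smaller than $Y$. By induction Player 0 fully wins $R_S$. Since $R_S$ is a $1$-trap of $S$, he wins somewhere in $S$, a contradiction. Taking $Y=U$ shows that $\mathcal H$ is sufficient.

It remains to extract a minimal subfamily. Order $\mathcal H$ and start with $\mathcal M=\emptyset$. While $\mathcal M$ is not sufficient, find by binary search the shortest prefix of $\mathcal H$ whose union with $\mathcal M$ is sufficient. Move the last set of that prefix to $\mathcal M$, and discard all later sets.

The final $\mathcal M$ is sufficient. Without any one of its members, it is contained in a family that was found not to be sufficient when that member was chosen. So $\mathcal M$ is minimal, and $|\mathcal M|\le s$ by Lemma 3.4.

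Since $|\mathcal H|\le2^n$, the search makes $O(sn)$ tests. By Lemma 3.3 each costs $(|\mathcal K|+1)s^3n^{O(1)}$. ∎

### 3.3. The algorithm

```
Function: Settle(U)
K0 ← ∅,  K1 ← ∅
repeat
    if K0 is sufficient then return "Player 0 fully wins U"
    if K1 is spoiling   then return a member of T0(U) ∩ Core1(K1)
    M ← a minimal sufficient family disjoint from K1      (Lemma 3.5)
    for X ∈ M \ K0 do
        query X; add X to K0 if X ∈ F0, and to K1 otherwise
```

*Figure 1. Settling a subarena.*

**Theorem 3.6.** *There is a deterministic query algorithm that decides every regular game on every arena $\mathcal A$ with at most $n\,s(\mathcal A)^2$ queries and in time $s(\mathcal A)^7n^{O(1)}$.*

*Proof.* Consider the function in Figure 1. The inclusions $\mathcal K_0\subseteq\mathcal F_0$ and $\mathcal K_1\subseteq\mathcal F_1$ always hold. Giving a player more sets cannot hurt him, so both return statements are correct.

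Suppose that the $j$th round passes both tests without returning, and consider the lists at the start of that round. Since $\mathcal K_0$ is not sufficient, its complement contains a minimal spoiling family $\mathcal N$.

In each earlier round, $\mathcal M$ met $\mathcal N$ by Lemma 3.4. A common member was not in $\mathcal K_1$ before that round. It did not enter $\mathcal K_0$, which is disjoint from $\mathcal N$, so it entered $\mathcal K_1$. Thus $|\mathcal K_1\cap\mathcal N|\ge j-1$.

As $\mathcal K_1$ is not spoiling, it does not contain $\mathcal N$. Hence $j\le|\mathcal N|\le s$.

So at most $s$ rounds ask queries, and each asks at most $s$. Both lists therefore have at most $s^2$ members, all of them accessible loops. By Lemmas 3.3 and 3.5 a round takes time $s^6n^{O(1)}$. Lemma 2.4 completes the proof. ∎

For a game written in any of the forms of Section 1.1, answering the queries adds only a polynomial factor. Running the algorithm in parallel with that of Proposition 2.5 gives time $\min\{\lambda(\mathcal A),s(\mathcal A)^7\}\,n^{O(1)}$.

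**Corollary 3.7.** *For any class of arenas, the following are equivalent.*

1. *One deterministic polynomial-time query algorithm decides all regular games on these arenas.*
2. *Each arena has its own bounded-error randomised or quantum algorithm, with unlimited time, and the number of queries is polynomially bounded over the class.*
3. *The sensitivity is polynomially bounded over the class.*

*Proof.* Clearly (1) implies (2). The lower bounds following Definition 1.4 show that (2) implies (3). Theorem 3.6 shows that (3) implies (1). ∎

## 4. Lower bounds from the number of loops

We now bound the sensitivity from below in terms of the graph. The conditions we use have short descriptions, so they also give reductions from satisfiability.

Say that $\mathcal A$ **encodes $N$ variables** if there are a player $\sigma$ and a map $\psi\mapsto\Phi_\psi$ with the following properties.

- The map sends Boolean formulas in $N$ variables to Emerson–Lei conditions on $\mathcal A$. It is computable in polynomial time from $\psi$ and from $n^{O(1)}$ bits that depend only on $\mathcal A$.
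- Player $\sigma$ fully wins under $\Phi_\psi$ if $\psi$ is unsatisfiable. Otherwise his opponent fully wins.

The polynomials in this definition will not depend on the arena.

### 4.1. Arenas with visible moves

**Theorem 4.1.** *Let $\mathcal A$ be strongly connected, with visible moves and $\lambda$ loops. Then*
$$\lambda\le n\,|\mathsf T_0(V)|\,|\mathsf T_1(V)|\le n\,s(\mathcal A)^2 .$$
*Moreover, $\mathcal A$ encodes $N$ variables whenever $2^{N+1}\le\sqrt{\lambda/n}$.*

*Proof.* Fix a position $r$ and a spanning tree directed towards $r$. For a loop $X\ni r$ and a player $\sigma$, allow the following edges:

- all edges of Player $\sigma$;
- all edges inside $X$;
- the tree edges starting outside $X$.

Let $X^\sigma$ be the set reachable from $r$ by allowed edges. It contains $X$. Each of its positions can follow the tree until it meets $X$, and then reach $r$ inside $X$. Hence $X^\sigma\in\mathsf T_\sigma(V)$.

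Let $(v,w)$ be an edge with $v\in X\cap V_{\bar\sigma}$ and $w\notin X$. Then $v$ has at least two successors, so this is the only edge into $w$. It is not allowed in the definition of $X^\sigma$, and therefore $w\notin X^\sigma$.

Consequently, $X$ is exactly the set reachable from $r$ inside $X^0\cap X^1$. The map $X\mapsto(X^0,X^1)$ is thus injective on loops through $r$. Summing over $r$ proves the first inequality. The second follows from Lemma 3.1.

For the encoding, choose $\sigma$ with $|\mathsf T_\sigma(V)|\ge2^{N+1}$. We use hashing as in [21]. Identify subsets of $V$ with vectors in $\mathbb F_2^n$. A random affine map $\mathbb F_2^n\to\mathbb F_2^N$ has uniform, pairwise independent values. By Chebyshev's inequality, the image of $\mathsf T_\sigma(V)$ misses a given point with probability at most $1/2$. A union bound shows that there are affine maps $h_0,\dots,h_N$ whose images of $\mathsf T_\sigma(V)$ together cover $\mathbb F_2^N$.

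Let Player $\sigma$ win $X$ if no edge of his leaves $X$ and $\psi(h_j(X))$ is false for every $j$. Parities have formulas of quadratic size, so this condition has a polynomial-size formula.

If $\psi$ is unsatisfiable, the loops that Player $\sigma$ wins are exactly those in $\mathsf T_\sigma(V)$. If $\psi$ is satisfiable, they form a proper subfamily. Lemma 3.1 gives the required winner in both cases. ∎

### 4.2. Bipartite arenas

When moves are not visible, the infinity set may not reveal which player caused a position to be visited. The injection above then fails. We recover this information by restricting one player to edges that are acyclic outside a fixed loop.

**Theorem 4.2.** *Let $\mathcal A$ be strongly connected and bipartite, with $\lambda$ loops. There is an integer $d\ge0$ such that*
$$\lambda\le n\sum_{j\le d}\binom nj,\qquad s(\mathcal A)\ge2^{d/4},$$
*and, if $d\ge1$, the arena encodes at least $d/4$ variables. In particular,*
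$$s(\mathcal A)\ge(\lambda/n)^{1/(4\log_2(n+1))}.$$

*Proof.* Choose a position $r$ that lies in at least $\lambda/n$ loops. Let $I$ be a largest set such that every subset of $I$ has the form $X\cap I$ for a loop $X\ni r$. Put $d=|I|$.

The Sauer–Shelah lemma [20] bounds the number of loops through $r$ by $\sum_{j\le d}\binom nj\le(n+1)^d$. This proves the bound on $\lambda$, and shows that the last assertion follows from the others. We may assume $d\ge1$.

*Step 1: choosing the edges.* Some loop through $r$ avoids $I$. Hence the strongly connected component $B$ of $r$ in $V\setminus I$ is a loop. For each $i\in I$ there are paths from $B$ to $i$ and from $i$ to $B$ that avoid $I\setminus\{i\}$.

By breadth-first search, choose an *outward forest* of such paths, with roots in $B$ and leaves exactly $I$. By backward search, choose a *return forest* of such paths from $I$ to $B$.

The interior positions of both forests lie outside $B\cup I$. No position is interior to both. Such a position would be reachable from $B$, and would reach $B$, without meeting $I$; it would therefore belong to $B$.

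Let $D$ consist of the edges inside $B$ and the edges of both forests. For each remaining position, add the first edge of a shortest path to the union of $B$ and the forests. Then every position has a $D$-successor, and $D$ has no cycle within $V\setminus B$.

*Step 2: independent choices for one player.* For $i\in I$, let $b_i$ be the nearest proper ancestor of $i$ in the outward forest that lies in $B$ or has at least two children. Let $e_i$ be the edge leaving $b_i$ towards $i$. The only leaf below $e_i$ is $i$.

By symmetry between the players, assume that $b_i\in V_0$ for at least $d/2$ indices $i$. Start with the set of these indices. Whenever all $D$-edges out of a position $b\notin B$ are among the corresponding edges $e_i$, discard one of their indices. Such a position accounts for at least two indices. So the remaining set $J$ has at least $d/4$ members.

For $A\subseteq J$, put
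$$D_A=D\setminus\{e_i: i\in J\setminus A\}.$$
Every position still has a $D_A$-successor, and $D_A$ contains all $D$-edges of Player 1. Let $X_A$ be the set reachable from $B$ along $D_A$. Then $X_A\cap J=A$. Since there is no cycle outside $B$, the edges of $D_A$ make $X_A$ strongly connected.

*Step 3: the winning condition.* Call a set $X$ **admissible** if:

- no $D$-edge of Player 1 leaves $X$; and
- every position in $X\cap V_0$ has a $D$-predecessor in $X$.

Let $\mathcal F_1$ consist of the admissible sets. Player 1 fully wins by rotating through $D$. Indeed, rotation gives the first requirement. The second holds because, in a bipartite arena, positions of $V_0$ are entered only by his moves.

Every $X_A$ is admissible. We claim that Player 0 fully wins once $X_A$ is transferred to him. Let him rotate through $D_A$, and suppose that $Z=\mathsf{Inf}(\rho)$ is admissible. It is enough to prove that $Z=X_A$.

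Every position of $Z$ has a $D_A$-predecessor in $Z$. For positions of $V_1$ this follows from Player 0's strategy, and for positions of $V_0$ it follows from admissibility.

No $D_A$-edge leaves $X_A$. So every position of $Z\setminus X_A$ has a $D_A$-predecessor in $Z\setminus X_A$. If this set were nonempty, it would contain a $D$-cycle outside $B$. Hence $Z\subseteq X_A$.

Rotation and admissibility also show that no $D_A$-edge leaves $Z$. As $X_A$ is strongly connected by these edges, $Z=X_A$. This proves the claim, so all $2^{|J|}$ sets $X_A$ are sensitive.

Finally, let $\psi$ have its variables indexed by $J$. Let Player 1 win $X$ if $X$ is admissible and $\psi(X\cap J)$ is false. This is a formula of size $O(n^2+|\psi|)$. If $\psi$ is unsatisfiable, Player 1 fully wins. If $\psi(A)$ is true, then $X_A$ belongs to Player 0, who fully wins by the claim. ∎

### 4.3. Applications to Emerson–Lei games

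We use the **non-uniform Exponential Time Hypothesis** in the following form. There is a $\delta>0$ such that, for all sufficiently large $N$, every Boolean circuit deciding satisfiability of 3-CNF formulas in $N$ variables has size at least $2^{\delta N}$.

**Theorem 4.3.** *Assume this hypothesis. Let $\mathcal C$ be any class of strongly connected arenas, and consider Emerson–Lei games with an arena from $\mathcal C$ and an arbitrary formula $\Phi$. All bounds on $\lambda$ below are taken over $\mathcal C$.*

1. *If the arenas have visible moves, the games can be decided in polynomial time if and only if $\lambda\le n^{O(1)}$.*
2. *If the arenas are bipartite, the games can be decided in time $2^{(\log n)^{O(1)}}|\Phi|^{O(1)}$ if and only if $\lambda\le2^{(\log n)^{O(1)}}$.*
3. *If the arenas are bipartite, the games can be decided in time $2^{o(n)}|\Phi|^{O(1)}$ if and only if $\lambda\le2^{o(n)}$.*

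*Proof.* The "if" directions are Proposition 2.5 and need no hypothesis.

Conversely, suppose the games can be decided in time $t(n)|\Phi|^{O(1)}$. Let an arena of $\mathcal C$ encode $N\le n$ variables. A 3-CNF formula in these variables has $O(n^3)$ distinct clauses. Hard-wiring the arena and the data for its encoding gives a circuit of size $(n\,t(n))^{O(1)}$ for satisfiability. Therefore
$$N=O(\log n+\log t(n)).$$
For (1), Theorem 4.1 gives $\log\lambda=O(\log n)$. For (2) and (3), the integer $d$ of Theorem 4.2 is $(\log n)^{O(1)}$ and $o(n)$, respectively. The bound $\lambda\le n\sum_{j\le d}\binom nj$ then gives both conclusions. ∎

### 4.4. Two limitations

On general arenas, counting loops can overestimate the difficulty exponentially. Theorem 3.6 still applies to them.

**Example 4.4.** Take a cycle $a_1b_1\cdots a_tb_t$ with $t\ge2$, where $a_i\in V_0$ and $b_i\in V_1$. Add positions $c_i$ with edges $a_i\to c_i$, $b_i\to c_i$ and $c_i\to a_i$. This arena is strongly connected and has $2^t+2t$ loops.

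A loop that contains the main cycle but omits some $c_i$ is not a trap of $V$, since both players can move to $c_i$. Every loop contains some $a_i$, so the first removal in Lemma 2.4 breaks the main cycle. Our algorithm therefore queries only $V$ and the loops $\{a_i,c_i\}$ and $\{a_i,b_i,c_i\}$. Hence $q(\mathcal A)\le2t+1$, and the algorithm runs in polynomial time.

In a McNaughton game the winner depends only on $\mathsf{Inf}(\rho)\cap W$ for a given set $W$. Let $q(\mathcal A,W)$ be the query complexity for these conditions alone. One might hope to replace $q(\mathcal A)$ by this smaller number. The reduction idea of [6, 9] shows that this is unlikely.

**Proposition 4.5.** *Unless $\mathrm P=\mathrm{NP}$, no query algorithm decides all McNaughton games in time polynomial in $n$ and $q(\mathcal A,W)$.*

*Proof.* Let $\psi$ be a CNF formula in $x_1,\dots,x_N$. At a position $h$, Player 1 chooses a clause. Player 0 then chooses one of its literals, moving to $u_i$ for $x_i$ and to $v_i$ for $\neg x_i$. Add the paths
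$$u_N\to\cdots\to u_1\to h,\qquad v_N\to\cdots\to v_1\to h,$$
and let $W$ consist of all the $u_i$ and $v_i$.

The set $\mathsf{Inf}(\rho)\cap W$ is determined by the largest $i$ and $j$ with $u_i,v_j\in\mathsf{Inf}(\rho)$, where an index is $0$ if there is no such position. Thus $q(\mathcal A,W)\le(N+1)^2$. Let Player 1 win when $i=j$.

If $\psi$ is satisfiable, Player 0 wins by choosing literals that are true under a fixed satisfying assignment.

Conversely, $\mathcal F_1$ is closed under unions. So if Player 0 wins from $h$, he has a positional winning strategy [22]. If this strategy chose opposite literals in two clauses, Player 1 would win by alternating between them. The chosen literals are therefore consistent, and $\psi$ is satisfiable. ∎

## 5. Conclusion

On every arena, one algorithm decides all regular games in time polynomial in $n$ and the optimal number of queries. Three questions remain open.

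First, we do not know whether $\lambda(\mathcal A)\le(n\,s(\mathcal A))^{O(1)}$ holds for all strongly connected bipartite arenas. Theorem 4.2 falls short of this by a factor $\log n$ in the exponent.

Second, we have not optimised the exponent $7$ in Theorem 3.6. Can a single algorithm run in time $q(\mathcal A)\,n^{O(1)}$?

Third, our lower bounds allow arbitrary conditions. It would be interesting to identify the classes of arenas on which Rabin games, given by their pairs, can be decided in polynomial time.
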